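\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma]{natbib}
\newtheorem*{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\rA}{\rho^*_{\mathrm A}}
\newcommand{\rM}{\rho^*_{\mathrm M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}

\title{Non-asymptotic minimax tests for the diffusion coefficient in any dimension, with an unknown bounded drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test the determinant of the diffusion coefficient of a $d$-dimensional stochastic differential equation observed at $n$ times with step $\Delta$. Melnykova, Reynaud-Bouret and Samson gave a non-asymptotic test for $d=2$, a diagonal coefficient and a deterministic drift. We allow any dimension, any invertible coefficient and an unknown drift of size at most $K$, without smoothness or ergodicity. We find the minimax separation of the log-determinant, up to constants depending only on the two error levels. Let $\kappa=K\sqrt\Delta\le1/4$. For adapted drifts and $n\gtrsim d$, it is $\sqrt{d/n}+d\kappa/\sqrt{d+\log(1+n\kappa^2)}$. For drifts $b(t,X_t)$ and $n\gtrsim d^2$, it is $\sqrt{d/n}+\min(\kappa^2,d\kappa/\sqrt{\log n})$, and we give the exact constant when $\kappa^2=o(\sqrt{d/n})$. Thus, in fixed dimension, no test keeps the parametric rate when $\Delta\gg n^{-1/2}$, but the hypotheses can still be separated at a fixed step. The tests have explicit critical values.
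\end{abstract}

\section{Introduction}

When a diffusion is used to describe a neuron or a moving animal, the modeler has to decide whether noise acts in every direction of the state space. \citet{MRS} proposed to base this decision on a test of the determinant of the diffusion coefficient, with errors controlled for the actual sample size and time step. In such applications the drift depends on the state and is poorly known. This paper determines what that costs.

We consider a weak solution of the $d$-dimensional stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX_t=(m_t+b_t)\,dt+\Sigma\,dW_t,\qquad X_0=x_0,
\end{equation}
observed at times $0,\Delta,\dots,n\Delta=T$. The function $m$ is deterministic, integrable and known. The invertible matrix $\Sigma\in\R^{d\times d}$ and the process $b$ are unknown. For a given $K\ge0$, we study two classes of drifts, called adapted and Markov:
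\begin{itemize}
\item[(A)] $b$ is progressively measurable and $|\Sigma^{-1}b_t|\le K$ for all $t$;
\item[(M)] in addition, $b_t=b(t,X_t)$ for a Borel function $b$.
\end{itemize}
Measuring the drift in units of the noise makes these classes independent of the choice of linear coordinates. The step enters the problem only through $\kappa=K\sqrt\Delta$. Given $D_0>0$, we put $\rho=\log(\det\Sigma\Sigma^T/D_0)$ and test
\[
H_0:\rho\le0\qquad\text{versus}\qquad H_1:\rho>0 .
\]
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The \emph{minimax separation} of a class is the infimum of the $r>0$ for which some test has Type I error at most $\alpha$ when $\rho\le0$ and Type II error at most $\beta$ when $\rho\ge r$, uniformly over the class. We denote it by $\rA$ or $\rM$.

The closest work is \citet{MRS}. Their Theorem 2 covers $d=2$, diagonal $\Sigma$ and $K=0$. For $n>24\log(1/\beta)$, it guarantees power $1-\beta$ when
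\begin{equation}\label{eq:MRS}
e^\rho\ \ge\ \frac{1+\sqrt{10/(n\alpha)}}{1-\sqrt{24\log(1/\beta)/n}} .
\end{equation}
Their Theorem 3 handles an unknown linear parameter in the drift by splitting the sample. A state-dependent drift is treated only for $d=1$, in their Proposition 4. With the best value of its tuning parameter, that result gives a separation of order $n^{-1/2}+\kappa$. The authors ask whether the loss of the parametric rate for $\Delta\gg n^{-1/2}$ affects every test or only theirs.

Other tests concern the rank of the diffusion coefficient. That of \citet{JP} is asymptotic. \citet{RW} give non-asymptotic critical values in a model without drift, and \citet{Steck} adds an adapted drift that is H\"older continuous in $L^4$. These papers let the coefficient vary in time, which we do not. In parametric estimation, the condition $n\Delta^2\to0$ is familiar for smooth ergodic models \citep{FZ}.

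When $K=0$, our problem is the classical one of the generalized variance of a Gaussian sample \citep{Wilks,Eaton}. \citet{CLZ} proved that the minimax squared error for the log-determinant is then asymptotic to $2d/n$ if $d/n\to0$. We claim no novelty for this case. When $d=1$, $\Delta$ is fixed and the bounded drift is deterministic, the increments are Gaussian with bounded means. \citet{Kotekal} showed that their variance can then be estimated at the optimal rate $\log\log n/\log n$. In our classes the drift reacts to the noise, so the increments are neither Gaussian nor independent.

The first contribution of the paper is a pair of tests, valid in every dimension. One uses the determinant of the empirical covariance of the increments. We show that a Markov drift, however irregular, shifts its logarithm by a term of order $\kappa^2$, instead of the order $\kappa\sqrt d$ given by a pathwise bound. The other test uses only large increments and remains consistent when $\Delta$ is fixed.

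The second contribution is a set of matching lower bounds. Together they give our main result, Theorem \ref{thm:main}: for $\kappa\le1/4$,
\begin{align*}
\rA&\asymp\sqrt{\frac dn}+\frac{d\kappa}{\sqrt{d+\log(1+n\kappa^2)}}&&\text{if }n\gtrsim d,\\
\rM&\asymp\sqrt{\frac dn}+\min\Big(\kappa^2,\frac{d\kappa}{\sqrt{\log n}}\Big)&&\text{if }n\gtrsim d^2,
\end{align*}
with constants depending only on $\alpha$ and $\beta$. This answers the above question for bounded drifts that depend on time and state. The upper bounds also apply to autonomous drifts $b(X_t)$, but the lower bounds use the dependence on time.

Section \ref{sec:det} studies the determinant test and Section \ref{sec:tail} the test based on large increments. Section \ref{sec:opt} proves that they are optimal, and Section \ref{sec:concl} lists what remains open. The longer proofs are in the Appendix.

\section{Test based on the empirical determinant}\label{sec:det}

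\paragraph{Notations} We write $|\cdot|$ for the Euclidean norm, $B(r)$ for the centered closed ball of radius $r$, and $\|\cdot\|$ for the Frobenius norm. For a square matrix, $N(A)=\max(|\tr A|,\|A\|)$. The quantile of order $u$ of a variable $V$ is $q_{V,u}$, and $\mathcal N$ is a standard normal variable. The constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\beta$. Finally, $G$ is a standard Gaussian vector of $\R^d$. We often use Gaussian concentration \citep[Chapter 5]{BLM}, in particular, for $\lambda,x\ge0$,
\begin{equation}\label{eq:gauss}
\E e^{\lambda|G|}\le e^{\lambda\sqrt d+\lambda^2/2},\qquad \PP\big(|G|>\sqrt d+\sqrt{2x}\big)\le e^{-x}.
\end{equation}

Both tests are computed from the increments
\[
\xi_i=\frac1{\sqrt\Delta}\Big(X_{i\Delta}-X_{(i-1)\Delta}-\int_{(i-1)\Delta}^{i\Delta}m_s\,ds\Big),\qquad i=1,\dots,n .
\]
To analyze them, put $Y_t=\Delta^{-1/2}\Sigma^{-1}(X_{t\Delta}-x_0-\int_0^{t\Delta}m_s\,ds)$ for $t\in[0,n]$. This is a standard Brownian motion plus a drift $u_t=\sqrt\Delta\,\Sigma^{-1}b_{t\Delta}$, with $|u_t|\le\kappa$. Under (M), $u_t$ is a Borel function of $(t,Y_t)$. We have
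\begin{equation}\label{eq:dec}
\xi_i=\Sigma y_i,\qquad y_i=Y_i-Y_{i-1}=\zeta_i+r_i,\qquad r_i=\int_{i-1}^iu_s\,ds,
\end{equation}
where the $\zeta_i$ are independent copies of $G$ and $|r_i|\le\kappa$. Let $\bY,\bZ,\bR$ be the $n\times d$ matrices with rows $y_i^T,\zeta_i^T,r_i^T$. The first statistic is
\[
S=\log\det\Big(\frac1n\sum_{i=1}^n\xi_i\xi_i^T\Big)-\log D_0=\rho+\log\det(\bY^T\bY/n).
\]

\subsection{Preliminary results on $S$}

If $K=0$, then $S=\rho+\Lambda$ with $\Lambda=\log\det(\bZ^T\bZ/n)$. By the Bartlett decomposition, for $n\ge d$ the variable $\Lambda$ has the law of $\sum_{j=1}^d\log(\chi^2_{n-j+1}/n)$, with independent terms. Moreover,
\begin{equation}\label{eq:clt}
(\Lambda-\E\Lambda)\big/\sqrt{2d/n}\ \longrightarrow\ \mathcal N\quad\text{in law if }d/n\to0 .
\end{equation}
See \citet[Lemma 2 and Theorem 1]{CLZ} for both facts. A standard Chernoff bound, given in the Appendix, controls the quantiles.

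\begin{lemma}\label{lem:quant}
For $n>d$ and all $\alpha,\beta\in(0,1)$,
\[
q_{\Lambda,1-\alpha}-q_{\Lambda,\beta}\le2\sqrt{\frac d{n-d}}\Big(\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}\Big)+\frac{2\log(1/\beta)}{n-d}.
\]
\end{lemma}

The drift acts on $S$ mainly through the cross term $\bY^T\bR$. The Cauchy--Schwarz inequality bounds its trace by about $n\kappa\sqrt d$. For a Markov drift it is much smaller.

\begin{prop}\label{prop:cross}
Under (M), for every $x>0$, with probability at least $1-e^{-x}$,
\[
N(\bY^T\bR)\le4\sqrt2\,n\kappa^2+4\kappa\sqrt n\,\big(\sqrt d+2\sqrt{x+1}\big).
\]
\end{prop}

The proof is in the Appendix. It uses the fact that a Markov drift is also adapted to the time-reversed path. Splitting a functional into forward and backward martingales is an idea of \citet{LZ}; see also \citet{FPS}, and \citet{Shap} for exponential bounds obtained in this way.

\begin{prop}\label{prop:pert}
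Let $\kappa\le1/4$, $\gamma\in(0,1)$ and $\eta=\big(\sqrt d+2\sqrt{\log(9/\gamma)}\big)/\sqrt n$. Then $\PP(|S-\rho-\Lambda|>w)\le\gamma$ in each of the following cases:
\begin{enumerate}
\item (A) holds, $\eta\le1/4$ and $w=4\kappa\sqrt d$;
\item (M) holds, $\eta\sqrt d\le1/4$ and $w=52\kappa^2+32\kappa\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $x=\log(3/\gamma)$, so that $x+1\le\log(9/\gamma)$. Let $s,s'\in\R^d$ be the ordered singular values of $\bZ/\sqrt n$ and $\bY/\sqrt n$. With probability at least $1-2e^{-x}$, we have $\max_j|s_j-1|\le(\sqrt d+\sqrt{2x})/\sqrt n\le\eta$ \citep[Theorem II.13]{DS}. We work on this event. Mirsky's inequality gives $|s'-s|\le\|\bR\|/\sqrt n\le\kappa$. Hence all $s_j,s_j'$ are at least $1/2$, and
\[
|S-\rho-\Lambda|\le2\sum_j|\log s_j'-\log s_j|\le4\kappa\sqrt d .
\]

In the second case, let $A=\bZ^T\bZ/n$, $A'=\bY^T\bY/n$ and
\[
D=A'-A=(\bY^T\bR+\bR^T\bY-\bR^T\bR)/n .
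\]
Both $s$ and $s'$ are within distance $\eta\sqrt d+\kappa\le1/2$ of $(1,\dots,1)$. Since $|a^{-2}-1|\le6|a-1|$ for $a\ge1/2$, both $\|A^{-1}-I\|$ and $\|A'^{-1}-I\|$ are at most $3$. By concavity of $\log\det$,
\[
\tr(A'^{-1}D)\le S-\rho-\Lambda\le\tr(A^{-1}D).
\]
Therefore $|S-\rho-\Lambda|\le|\tr D|+3\|D\|\le4N(D)$. By Proposition \ref{prop:cross}, $N(D)\le13\kappa^2+8\kappa\eta$ outside a further event of probability $e^{-x}$.
\end{proof}

\subsection{Control of the two errors}

\begin{theorem}[Determinant test]\label{thm:det}
Let $0<\gamma<\min(\alpha,\beta)$, and consider either case of Proposition \ref{prop:pert}. The test which rejects $H_0$ when
\[
S>q_{\Lambda,1-\alpha+\gamma}+w
\]
has level $\alpha$. Its Type II error is at most $\beta$ as soon as
\begin{equation}\label{eq:sepdet}
\rho\ge q_{\Lambda,1-\alpha+\gamma}-q_{\Lambda,\beta-\gamma}+2w .
\end{equation}
If $K=0$, the same holds with $\gamma=w=0$ for every $n\ge d$.
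\end{theorem}

\begin{proof}
If $\rho\le0$, the probability of rejection is at most $\PP(\Lambda>q_{\Lambda,1-\alpha+\gamma})+\gamma=\alpha$. Under \eqref{eq:sepdet}, the probability of acceptance is at most $\PP(\Lambda\le q_{\Lambda,\beta-\gamma})+\gamma=\beta$.
\end{proof}

\paragraph{Study of condition \eqref{eq:sepdet}}
In the setting of \eqref{eq:MRS} we have $d=2$ and $K=0$. Since $\chi_n^2\chi_{n-1}^2$ has the law of $(\chi^2_{2n-2})^2/4$, the condition becomes
\[
e^\rho\ge\big(q_{\chi^2_{2n-2},1-\alpha}\big/q_{\chi^2_{2n-2},\beta}\big)^2 .
\]
For $\alpha=\beta=0.05$ and $n=100$ the right side is about $1.94$, against $15.9$ in \eqref{eq:MRS}. By Lemma \ref{lem:quant}, the factor $\alpha^{-1/2}$ is replaced by $\sqrt{\log(1/\alpha)}$.

In general, take $\gamma=\min(\alpha,\beta)/2$. For a large enough $C=C(\alpha,\beta)$ and $\kappa\le1/4$, Lemma \ref{lem:quant} gives
\begin{equation}\label{eq:updet}
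\rA\lesssim\sqrt{d/n}+\kappa\sqrt d\ \ \text{ if }n\ge Cd,\qquad
\rM\lesssim\sqrt{d/n}+\kappa^2\ \ \text{ if }n\ge Cd^2 .
\end{equation}

\subsection{Test with an unknown linear component}

Suppose that the drift in \eqref{eq:sde} contains an additional term $\Theta f_t$. Here $f:[0,T]\to\R^p$ is known and integrable, and the $d\times p$ matrix $\Theta$ is unknown and unrestricted. Assume that the $n\times p$ matrix with rows $\int_{(i-1)\Delta}^{i\Delta}f_s^T\,ds$ has rank $p<n$, and let $H$ be the orthogonal projection on its range. Let $\Xi$ be the matrix with rows $\xi_i^T$, put $n'=n-p$, and define
\[
\tilde S=\log\det\big(\Xi^T(I-H)\Xi/n'\big)-\log D_0 .
\]
There is no need to split the sample.

\begin{prop}
Let $\kappa'=\kappa\sqrt{n/n'}$ and $\eta'=\eta\sqrt{n/n'}$ satisfy the conditions imposed on $\kappa$ and $\eta$ in Proposition \ref{prop:pert}. Put $w=4\kappa'\sqrt d$ in case 1, and $w=60\kappa'^2+(32+8\sqrt p)\kappa'\eta'$ in case 2. Then Theorem \ref{thm:det} holds for $\tilde S$ and this $w$, with $n'$ in place of $n$ in the law of $\Lambda$ and $2\gamma$ in place of $\gamma$.
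\end{prop}

\begin{proof}
Define $Y$ with $m+\Theta f$ in place of $m$. Then $(I-H)\Xi=(I-H)\bY\Sigma^T$. In an orthonormal basis of the range of $I-H$, the matrix $(I-H)\bZ$ is standard Gaussian of size $n'\times d$. Also $\|(I-H)\bR\|\le\kappa'\sqrt{n'}$. The proof of Proposition \ref{prop:pert} therefore applies, with cross term $\bY^T\bR-\bY^TH\bR$. By \eqref{eq:gauss} in dimension $pd$, outside one more event of probability $e^{-x}$,
\[
N(\bY^TH\bR)\le\|H\bY\|\,\|\bR\|\le\big(\sqrt{pd}+\sqrt{2x}+\kappa\sqrt n\big)\kappa\sqrt n\le n(\kappa^2+\sqrt p\,\kappa\eta).
\]
This gives $N(D)\le15\kappa'^2+(8+2\sqrt p)\kappa'\eta'$, and we conclude as before.
\end{proof}

\section{Test based on the large increments}\label{sec:tail}

We return to model \eqref{eq:sde}. The bounds \eqref{eq:updet} do not tend to zero when $\Delta$ is fixed. However, the drift moves an increment of size $t$ by a relative amount of at most $\kappa/t$. This suggests measuring the scale in the tails, in all directions at once.

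For $t\ge0$, let $\psi_t(x)=(|x|-t)_+$ and $\ell(t)=\E\psi_t(\mathcal N)$. Define
\[
\mathcal C=\Big\{v\in\R^d:\ \frac1n\sum_{i=1}^n\psi_t(v\cdot\xi_i)\le\ell(t)\Big\},\qquad
S_t=2\log\frac{\Vol B(1)}{\Vol\mathcal C}-\log D_0 .
\]
The convex set $\mathcal C$ estimates the ellipsoid $\{v:|\Sigma^Tv|\le1\}$.

\begin{theorem}[Large-increment test]\label{thm:tail}
Assume (A). Let $x=\log(1/\min(\alpha,\beta))$ and $\delta=(2\sqrt d+\sqrt{2x})/\sqrt n$. Suppose that $\delta<\kappa$ and that
\[
t:=q_{\mathcal N,1-\delta/(2\kappa)}-\kappa>2\kappa .
\]
The test which rejects $H_0$ when $S_t>2d\log(1+2\kappa/t)$ has level $\alpha$. Its Type II error is at most $\beta$ as soon as
\begin{equation}\label{eq:septail}
\rho>2d\log\frac{t+2\kappa}{t-2\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $s\ge0$ and a sign, and let $V=\sup_{|v|=1}\pm\big(n^{-1}\sum_i\psi_s(v\cdot\zeta_i)-\ell(s)\big)$. The function $\psi_s$ is $1$-Lipschitz. Symmetrization and contraction \citep[Chapter 11]{BLM} give $\E V\le2\E|n^{-1}\sum_i\zeta_i|\le2\sqrt{d/n}$. As $V$ is an $n^{-1/2}$-Lipschitz function of $\bZ$, it follows that $\PP(V>\delta)\le e^{-x}$.

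For $0\le s\le t+\kappa$ we have $-\ell'(s)=\PP(|\mathcal N|>s)\ge\delta/\kappa$. Hence
\[
\ell(t+\kappa)+\delta\le\ell(t)\le\ell(t-\kappa)-\delta .
\]
The set $\mathcal C'=\Sigma^T\mathcal C$ is defined like $\mathcal C$, with $y_i$ in place of $\xi_i$. It is convex, it contains $0$, and $S_t=\rho+2\log(\Vol B(1)/\Vol\mathcal C')$.

Take $\lambda=t/(t+2\kappa)$. For a unit vector $v$, \eqref{eq:dec} gives
\[
\psi_t(\lambda v\cdot y_i)=\lambda\psi_{t+2\kappa}(v\cdot y_i)\le\psi_{t+\kappa}(v\cdot\zeta_i).
\]
With probability at least $1-e^{-x}$, the average over $i$ is at most $\ell(t+\kappa)+\delta\le\ell(t)$ for all such $v$. Then $B(\lambda)\subset\mathcal C'$, so $S_t\le\rho+2d\log(1+2\kappa/t)$. This proves the level.

Now take $\lambda=t/(t-2\kappa)>1$. In the same way, $\psi_t(\lambda v\cdot y_i)\ge\lambda\psi_{t-\kappa}(v\cdot\zeta_i)$. With probability at least $1-e^{-x}$, the average is at least $\lambda\ell(t)>\ell(t)$ for all unit $v$. Then $\mathcal C'\subset B(\lambda)$, so $S_t\ge\rho+2d\log(1-2\kappa/t)$. Under \eqref{eq:septail}, the test rejects on this event.
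\end{proof}

\paragraph{Study of condition \eqref{eq:septail}}
Let $\kappa\le1/4$ and $L=\log(1+n\kappa^2)$. Suppose that $L\ge C_0d$, with $C_0=C_0(\alpha,\beta)$ large. Then $\kappa/\delta=\sqrt{e^L-1}/(2\sqrt d+\sqrt{2x})\ge e^{L/4}$. Since $q_{\mathcal N,1-e^{-L/4}}\sim\sqrt{L/2}$ as $L\to\infty$, we get $t\ge\sqrt L/2\ge4\kappa$. The right side of \eqref{eq:septail} is at most $16d\kappa/t$, and therefore
\begin{equation}\label{eq:uptail}
\rA\le32\,d\kappa/\sqrt L\qquad\text{if }L\ge C_0d .
\end{equation}

\begin{remark}
The proof uses only $|r_i|\le\kappa$. It therefore applies to the approximately centered increments of \citet[Section 2.4]{MRS}, under their assumption (A1), for $\sigma\ge\sigma_0$ and with $\kappa=K\sqrt\Delta/\sigma_0$ in their notation. At a fixed step, the non-vanishing term of their Proposition 4 is replaced by a term of order $(\log n)^{-1/2}$.
\end{remark}

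\section{Optimality of the tests}\label{sec:opt}

\subsection{Lower bounds}

The following bounds use only matrices $\Sigma$ proportional to the identity, with $\rho=0$ under the null. They remain valid if $\Sigma$ is known to be diagonal and $H_0$ is an equality.

\begin{prop}\label{prop:low}
Let $\kappa\le1$ and $\theta=1-\alpha-\beta$. For all $n,d\ge1$:
\begin{enumerate}
\item $\rA\ge\rM\ge d\log\big(q_{\chi^2_{nd},1-\alpha}/q_{\chi^2_{nd},\beta}\big)$;
\item $\displaystyle\rA\ge\frac{d\kappa}{\sqrt{2d}+2\sqrt{\log(64(1+n\kappa^2)/\theta^2)}}$;
\item $\rM\ge d\log(1+\varepsilon)$, where $\displaystyle\varepsilon=\min\Big(\frac{\kappa^2}{256\,d},\ \frac{\kappa}{80\,(\sqrt d+\sqrt{2\log(4n/\theta)})}\Big)$.
\end{enumerate}
\end{prop}

The proof is in the Appendix. Point 3 is the delicate one, because a Markov drift does not remember the last observation. We first imitate a larger variance by a random constant drift on each sampling interval. This device is classical in variance estimation \citep{WBCL,Kotekal}. It cannot suffice here, since deterministic drifts allow the faster rate of \citet{Kotekal}. We cancel its error by adding, under both hypotheses, drifts that are periodic in space and have a random phase.

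\subsection{Minimax separation}

\begin{theorem}[Minimax separation in any dimension]\label{thm:main}
There is a constant $C=C(\alpha,\beta)$ such that the following holds whenever $\kappa=K\sqrt\Delta\le1/4$.
\begin{enumerate}
\item If $n\ge Cd$, then $\displaystyle\rA\asymp\sqrt{\frac dn}+\frac{d\kappa}{\sqrt{d+\log(1+n\kappa^2)}}$.
\item If $n\ge Cd^2$, then $\displaystyle\rM\asymp\sqrt{\frac dn}+\min\Big(\kappa^2,\frac{d\kappa}{\sqrt{\log n}}\Big)$.
\item If $n\to\infty$ with $n\ge Cd^2$ and $\kappa^2=o(\sqrt{d/n})$, then
\[
\rM\sim(q_{\mathcal N,1-\alpha}+q_{\mathcal N,1-\beta})\sqrt{2d/n}.
\]
\end{enumerate}
Each upper bound is attained by the test of Theorem \ref{thm:det} or by that of Theorem \ref{thm:tail}.
\end{theorem}

\begin{proof}
The numbers $\sqrt k\,\log(q_{\chi^2_k,1-\alpha}/q_{\chi^2_k,\beta})$ are positive, and they tend to $\sqrt2\,(q_{\mathcal N,1-\alpha}+q_{\mathcal N,1-\beta})>0$ as $k\to\infty$. With $k=nd$, the first bound of Proposition \ref{prop:low} gives $\rA\ge\rM\gtrsim\sqrt{d/n}$. It also gives the lower bound in point 3.

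\emph{Point 1.} The second bound of Proposition \ref{prop:low} completes the lower bound. For the upper bound, use \eqref{eq:uptail} if $L\ge C_0d$. Otherwise $\kappa\sqrt d\lesssim d\kappa/\sqrt{d+L}$, and we use \eqref{eq:updet}.

\emph{Point 2.} The third bound of Proposition \ref{prop:low} gives
\[
\rM\gtrsim\min\big(\kappa^2,\ \kappa\sqrt d,\ d\kappa/\sqrt{\log n}\big),
\]
and the middle term can be dropped because $\kappa^2\le\kappa\sqrt d$. Conversely, \eqref{eq:updet} gives $\rM\lesssim\sqrt{d/n}+\kappa^2$, which is enough if $\kappa^2\le n^{-1/2}$. Otherwise $L\ge(\log n)/2$, and point 1 also gives $\rM\le\rA\lesssim\sqrt{d/n}+d\kappa/\sqrt{\log n}$.

\emph{Point 3.} We may assume $C\ge64$. Fix $0<\gamma<\min(\alpha,\beta)$. We have $d/n\to0$ and $\kappa\to0$. Hence case 2 of Proposition \ref{prop:pert} applies for large $n$, with $w=o(\sqrt{d/n})$. By \eqref{eq:sepdet} and \eqref{eq:clt},
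\[
\limsup\ \rM\big/\sqrt{2d/n}\le q_{\mathcal N,1-\alpha+\gamma}+q_{\mathcal N,1-\beta+\gamma}.
\]
It remains to let $\gamma\to0$.
\end{proof}

\paragraph{Study of the separation rates}
Fix $d$ and $K>0$.
\begin{enumerate}
\item For Markov drifts, the rate $n^{-1/2}$ is achievable if and only if $\Delta=O(n^{-1/2})$. If $n\Delta^2\to0$, ignorance of the drift does not even change the constant. For $n^{-1/2}\ll\Delta\le1/\log n$, the optimal rate is $\Delta$.
\item For adapted drifts, the rate $n^{-1/2}$ is achievable if and only if the horizon $T=n\Delta$ stays bounded.
\item For any fixed $\Delta$, both separations are of order $(\log n)^{-1/2}$. The restriction $\kappa\le1/4$ plays no role here: Theorem \ref{thm:tail} applies for large $n$, and the separations are nondecreasing in $\kappa$.
\end{enumerate}

\section{Conclusions}\label{sec:concl}

The determinant of a constant diffusion coefficient can be tested with finite-sample guarantees in every dimension, when only a bound on the drift is available. The optimal separation depends on whether the drift can use the past of the process, and we have found its order in both cases.

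Some questions remain. We do not know whether autonomous drifts $b(X_t)$ allow a smaller separation than $\rM$ when $\kappa^2\gg\sqrt{d/n}$. The condition $n\ge Cd^2$ for Markov drifts comes from our linearization of the determinant and may be unnecessary. Finally, the exact constants are unknown when the drift term dominates, and we have not tried to optimize the numerical constants in $w$.

\begin{thebibliography}{99}
\bibitem[Boucheron et al.(2013)]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cai et al.(2015)]{CLZ} T. T. Cai, T. Liang and H. H. Zhou. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. \emph{J. Multivariate Anal.} 137, 2015. arXiv:1309.0482.
\bibitem[Davidson and Szarek(2001)]{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
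\bibitem[Eaton(1967)]{Eaton} M. L. Eaton. The generalized variance: testing and ranking problem. \emph{Ann. Math. Statist.} 38, 941--943, 1967.
\bibitem[Florens-Zmirou(1989)]{FZ} D. Florens-Zmirou. Approximate discrete-time schemes for statistics of diffusion processes. \emph{Statistics} 20, 1989.
\bibitem[F\"ollmer et al.(1995)]{FPS} H. F\"ollmer, P. Protter and A. N. Shiryaev. Quadratic covariation and an extension of It\^o's formula. \emph{Bernoulli} 1, 1995.
\bibitem[Jacod and Podolskij(2013)]{JP} J. Jacod and M. Podolskij. A test for the rank of the volatility process: the random perturbation approach. \emph{Ann. Statist.} 41, 2013.
\bibitem[Kotekal(2024)]{Kotekal} S. Kotekal. Variance estimation in compound decision theory under boundedness. \emph{Advances in Neural Information Processing Systems} 37, 2024.
\bibitem[Lyons and Zheng(1988)]{LZ} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.
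\bibitem[Melnykova et al.(2023)]{MRS} A. Melnykova, P. Reynaud-Bouret and A. Samson. Non-asymptotic statistical test for the diffusion coefficient in 2-dimensional stochastic diffusions. arXiv:2307.10888, 2023.
\bibitem[Rei{\ss} and Winkelmann(2023)]{RW} M. Rei{\ss} and L. Winkelmann. Inference on the maximal rank of time-varying covariance matrices using high-frequency data. \emph{Ann. Statist.} 51, 2023.
\bibitem[Shaposhnikov(2016)]{Shap} A. V. Shaposhnikov. Some remarks on Davie's uniqueness theorem. \emph{Proc. Edinb. Math. Soc.} 59, 2016.
\bibitem[Steck(2026)]{Steck} J. Steck. Testing the rank of the spot covariance matrix of a multidimensional It\^o semi-martingale. arXiv:2607.15945, 2026.
\bibitem[Wang et al.(2008)]{WBCL} L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 2008.
\bibitem[Wilks(1932)]{Wilks} S. S. Wilks. Certain generalizations in the analysis of variance. \emph{Biometrika} 24, 1932.
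\end{thebibliography}

\appendix
\section{Appendix}

\subsection*{Proofs for the determinant test}

\begin{proof}[Proof of Lemma \ref{lem:quant}]
Let $a_{jl}=l+(n-j+1)/2$. The formula $\E(\chi_k^2)^\lambda=2^\lambda\Gamma(k/2+\lambda)/\Gamma(k/2)$ and the Weierstrass product give, for $\lambda>-(n-d)/2$,
\[
\log\E e^{\lambda(\Lambda-\E\Lambda)}=\sum_{j=1}^d\sum_{l\ge0}\Big[\frac\lambda{a_{jl}}-\log\Big(1+\frac\lambda{a_{jl}}\Big)\Big].
\]
Since $\sum_{l\ge0}(a+l)^{-2}\le(a-1/2)^{-1}$, we have $\sum_{j,l}a_{jl}^{-2}\le V:=2d/(n-d)$. The function $z-\log(1+z)$ is at most $z^2/2$ for $z\ge0$, and at most $z^2/(2(1-|z|))$ for $-1<z<0$. So $\Lambda-\E\Lambda$ is sub-Gaussian on the right with variance factor $V$. On the left it is sub-gamma with variance factor $V$ and scale $c=2/(n-d)$. It therefore exceeds $\sqrt{2Vx}$ with probability at most $e^{-x}$, and falls below $-\sqrt{2Vx}-cx$ with probability at most $e^{-x}$ \citep[Sections 2.3--2.4]{BLM}.
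\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cross}]
Assume $\kappa>0$. By Girsanov's theorem, there is a probability $\QQ$ under which $Y$ is a standard Brownian motion on $[0,n]$, and $\E_\QQ(d\PP/d\QQ)^2\le e^{n\kappa^2}$. We work under $\QQ$ until the last step.

\emph{Step 1: time reversal.} We have
\[
\bY^T\bR=\int_0^n(Y_{\lceil s\rceil}-Y_s)u_s^T\,ds+\int_0^n(Y_s-Y_{\lfloor s\rfloor})u_s^T\,ds .
\]
Let $F_t=\int_{\lfloor t\rfloor}^tu_s\,ds$. Integrating by parts on each unit interval shows that the first term is $\int_0^ndY_t\,F_t^T$.

Put $\hat Y_t=Y_{n-t}$ and $\hat F_t=\int_{\lfloor t\rfloor}^tu_{n-s}\,ds$. Given $\hat Y_0$, the process $\hat Y$ is a Brownian bridge to $0$. So in its own filtration $d\hat Y_t=d\hat W_t-\hat Y_t\,dt/(n-t)$, where $\hat W$ is a Brownian motion. Under (M), $u_{n-s}$ is a function of $(s,\hat Y_s)$, so $\hat F$ is adapted to this filtration. After the change $s\mapsto n-s$, the same integration by parts shows that the second term is $-\int_0^nd\hat Y_t\,\hat F_t^T$. Hence
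\begin{equation}\label{eq:fb}
\bY^T\bR=\int_0^ndY_t\,F_t^T-\int_0^nd\hat W_t\,\hat F_t^T+\int_0^n\frac{\hat Y_t\hat F_t^T}{n-t}\,dt .
\end{equation}
Both $|F_t|$ and $|\hat F_t|$ are at most $\kappa(t-\lfloor t\rfloor)$. The integrals of their squares are thus at most $v^2:=n\kappa^2/3$.

\emph{Step 2: the martingales.} Fix $y>0$ and let $M_t=\int_0^tdY_s\,F_s^T$. A continuous martingale started at $0$, with bracket at most $v^2$, exceeds $v\sqrt{2y}$ with probability at most $e^{-y}$. This applies to $\pm\tr M$. For the norm, apply It\^o's formula to $U_t=(\|M_t\|^2+c)^{1/2}$ with $c=dv^2/2$, and drop the negative second-order term:
\[
\|M_n\|\le U_n\le\sqrt c+\frac{dv^2}{2\sqrt c}+\int_0^n\frac{(M_tF_t)\cdot dY_t}{U_t}.
\]
The first two terms add up to $v\sqrt{2d}$, and the last has bracket at most $v^2$. So $N(M_n)\le v(\sqrt{2d}+\sqrt{2y})$ with probability at least $1-3e^{-y}$. The same holds for the second term of \eqref{eq:fb}.

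\emph{Step 3: the bridge term.} The norm $N$ of the last term of \eqref{eq:fb} is at most $\kappa J$, where $J=\int_0^n|Y_t|\,dt/t$. Now $J/(2\sqrt n)$ is the average of $|Y_t|/\sqrt t$ under the probability measure $dt/(2\sqrt{nt})$. Jensen's inequality gives $\E_\QQ e^{\lambda J/(2\sqrt n)}\le\E e^{\lambda|G|}$. By \eqref{eq:gauss}, $J\le2\sqrt n(\sqrt d+\sqrt{2y})$ with probability at least $1-e^{-y}$.

\emph{Step 4: return to $\PP$.} By Steps 2 and 3, the event
\[
E=\big\{N(\bY^T\bR)>4\kappa\sqrt n(\sqrt d+\sqrt{2y})\big\}
\]
has $\QQ(E)\le7e^{-y}$. Take $y=n\kappa^2+2x+2$. By Cauchy--Schwarz, $\PP(E)\le(7e^{n\kappa^2-y})^{1/2}\le e^{-x}$. Finally, $\sqrt{2y}\le\kappa\sqrt{2n}+2\sqrt{x+1}$.
\end{proof}

\subsection*{Proofs of the lower bounds}

After centering and rescaling, we may assume $m=0$, $x_0=0$, $\Delta=1$, $D_0=1$ and $K=\kappa$. We compare $\Sigma=I$ with $\Sigma=\sqrt\tau I$, for which $\rho=d\log\tau$. Let $\varphi_v$ be the density of $\sqrt v\,G$. We use two classical facts.

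The first is Le Cam's argument. Suppose that a mixture of null laws and a mixture of laws with $\rho=r$ are at total variation distance less than $\theta$. Then no test has errors at most $\alpha$ and $\beta$ on all these laws, so the minimax separation is at least $r$.

The second is Doob's $h$-transform. Let $h_1>0$ have a Lipschitz logarithm, and let $h(s,y)=\E h_1(y+\sqrt{\tau(1-s)}\,G)$ for $s\in[0,1]$. Consider the diffusion with coefficient $\sqrt\tau I$ and drift $\tau\nabla\log h$, started at $y$. By It\^o's formula and Girsanov's theorem, its increment over $[0,1]$ has density
\begin{equation}\label{eq:doob}
z\mapsto\varphi_\tau(z)\,h_1(y+z)/h(0,y).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:low}, points 1 and 2]
For point 1, take $b=0$. By the Neyman--Pearson lemma, the best test of $I$ against $\sqrt\tau I$, $\tau>1$, rejects when $\sum_i|\xi_i|^2>q_{\chi^2_{nd},1-\alpha}$. Its Type II error is at most $\beta$ only if $\tau\ge q_{\chi^2_{nd},1-\alpha}/q_{\chi^2_{nd},\beta}$.

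From now on $\kappa>0$. For point 2, set
\[
s^2=2\log\frac{64(1+n\kappa^2)}{\theta^2},\quad R=\sqrt2(\sqrt d+s),\quad\varepsilon=\frac\kappa R\le\frac12,\quad\tau=\frac1{1-\varepsilon}\le2 .
\]
Let $g(z)=\varepsilon(|z|-R)_+^2/2$ and $h_1(z)=\exp(\varepsilon|z|^2/2-g(z))$. Then $|\nabla\log h_1|\le\varepsilon R=\kappa$. Define $h$ as above with unit variance. The bound $|\nabla h_1|\le\kappa h_1$ is preserved by averaging, so $|\nabla\log h|\le\kappa$.

Under the null, take $\Sigma=I$ and $b_t=\nabla\log h(t-\lfloor t\rfloor,X_t-X_{\lfloor t\rfloor})$. This drift satisfies (A). By \eqref{eq:doob}, the increments are independent with density $q\propto\varphi_1h_1\propto\varphi_\tau e^{-g}$. Under the alternative, take $\Sigma=\sqrt\tau I$ and $b=0$.

Let $V=g(\sqrt\tau G)$, so that $0\le V\le\varepsilon(|G|-\sqrt d-s)_+^2$. By \eqref{eq:gauss}, $\E e^{-V}\ge\PP(V=0)\ge1/2$ and
\[
\E V^2\le\varepsilon^2\int_0^\infty4a^3e^{-(s+a)^2/2}\,da\le8\varepsilon^2e^{-s^2/2}.
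\]
The chi-squared divergence of $q$ from $\varphi_\tau$ is therefore
\[
\frac{\mathrm{Var}(e^{-V})}{(\E e^{-V})^2}\le4\E V^2\le32\kappa^2e^{-s^2/2}\le\frac{\theta^2}{2n}.
\]
So the Kullback--Leibler divergence between the two samples is at most $\theta^2/2$. By Pinsker's inequality, their total variation distance is at most $\theta/2$. Hence $\rA\ge d\log\tau\ge d\kappa/R$.
\end{proof}

Point 3 needs two lemmas. Let $\tau\in[1,2]$. We call a probability density $q$ \emph{$\tau$-attainable} if there is a random Borel function $b:[0,1]\times\R^d\to B(\kappa)$, independent of $W$, with the following property. For \emph{every} starting point, the increment over $[0,1]$ of $dX_s=b(s,X_s)ds+\sqrt\tau\,dW_s$ has density $q$, after averaging over $b$.

Using independent copies of $b$ on the $n$ sampling intervals defines a prior on the class (M). Under the resulting mixture, the increments are independent with density $q$. Mixtures of $\tau$-attainable densities are $\tau$-attainable. Constant drifts show that $\varphi_\tau(\cdot-a)$ is $\tau$-attainable for $|a|\le\kappa$.

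For an integrable function $\nu$ on $\R^d$ and $k=1,2$, put
\[
\hat\nu(z)=\int e^{ip\cdot z}\nu(p)\,dp,\qquad[\nu]_k=\int\Big(1+\frac{|p|^2}{\kappa^2}\Big)e^{k|p|^2}|\nu(p)|\,dp .
\]
From $|p+p'|^2\le2|p|^2+2|p'|^2$ we get $[\nu*\nu']_1\le2[\nu]_2[\nu']_2$.

\begin{lemma}\label{lem:wave}
Let $\nu\ge0$ be even, with $[\nu]_1\le1/32$. Let $M=1+\int e^{-\tau|p|^2/2}\nu(p)\,dp\in[1,2]$, which is the constant for which $\varphi_\tau\,(M-\hat\nu)$ has integral one. Then $\varphi_\tau\,(M-\hat\nu)$ is $\tau$-attainable.
\end{lemma}

\begin{proof}
Fix $p$, let $c=\frac14(1+|p|^2/\kappa^2)^{-1/2}$, and let $U$ be uniform on $[0,2\pi]$. Take
\[
h(s,y)=1+c\,e^{-\tau(1-s)|p|^2/2}\cos(p\cdot y+U).
\]
The drift $\tau\nabla\log h$ is bounded by $2c|p|/(1-c)\le\kappa$. Put $c'=ce^{-\tau|p|^2/2}$ and $A=(1-c'^2)^{-1/2}$. For every $y$, the angle $V=p\cdot y+U$ is uniform modulo $2\pi$, and
\[
\E\frac1{1+c'\cos V}=A,\qquad\E\frac{\cos V}{1+c'\cos V}=\frac{1-A}{c'},\qquad\E\frac{\sin V}{1+c'\cos V}=0 .
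\]
The average of \eqref{eq:doob} over $U$ is thus
\[
\varphi_\tau(z)\Big[1+k(p)\big(e^{-\tau|p|^2/2}-\cos p\cdot z\big)\Big],\qquad k(p)=(A-1)e^{\tau|p|^2/2},
\]
which does not depend on $y$. Since $A-1\ge c'^2/2$, we have $1/k(p)\le32(1+|p|^2/\kappa^2)e^{|p|^2}$. So $\nu/k$ has mass at most one. Draw $p$ according to $\nu/k$, and use the zero drift with the remaining probability.
\end{proof}

The second lemma gives a Fourier representation of the error made by discarding constant drifts larger than $\kappa$.

\begin{lemma}\label{lem:cut}
Let $\kappa\le1$, $0<\varepsilon\le\kappa^2/(256d)$ and $R=\kappa/(32\varepsilon)$. Let $\varpi$ be an even function with $0\le\varpi\le\varphi_\varepsilon$, and let
\[
\Psi(z)=\int_{|a|>\kappa}\varpi(a)\,e^{a\cdot z-|a|^2/2}\,da .
\]
There are a function $\chi:\R^d\to[0,1]$ and a real even function $\omega$ such that
\[
1-\chi(z)\le\PP(|z+2G|>R),\qquad\hat\omega=\chi\Psi,\qquad[\omega]_2\le2^{-35-2d}.
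\]
\end{lemma}

\begin{proof}
Let $f(z)=\min(1,(3-|z|/R)_+)$, which equals $1$ on $B(2R)$ and vanishes outside $B(3R)$. Let $g$ be the probability density proportional to $f(3\,\cdot)$. It is supported in $B(R)$, so $f*g=1$ on $B(R)$. The even function $\chi=f*g*\varphi_4$ then has the first property.

Fix $|a|>\kappa$, and let a subscript $a$ denote multiplication by $e^{a\cdot z}$. Then $\chi_a=f_a*g_a*(\varphi_4)_a$, and the Fourier transform of the last factor has modulus $e^{2|a|^2-2|p|^2}$. By Fourier inversion, $\chi_a=\hat\omega^{(a)}$ for a function $\omega^{(a)}$. The Cauchy--Schwarz inequality and Plancherel's identity give
\[
[\omega^{(a)}]_2\le e^{2|a|^2}\big(\|f_a\|_{L^2}\|g_a\|_{L^2}+\kappa^{-2}\|\nabla f_a\|_{L^2}\|\nabla g_a\|_{L^2}\big).
\]
We have
\[
f_a\le e^{3R|a|}\mathbf 1_{B(3R)},\qquad g_a\le\frac{(3/2)^d}{\Vol B(R)}\,e^{R|a|}\mathbf 1_{B(R)} .
\]
The gradients obey the same bounds multiplied by $|a|+3/R$. This factor is at most $2|a|$, because $3/R=96\varepsilon/\kappa\le\kappa$. Therefore
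\[
[\omega^{(a)}]_2\le5\cdot3^d\,\frac{|a|^2}{\kappa^2}\,e^{4R|a|+2|a|^2}\le5\cdot3^d\,e^{|a|^2/(4\varepsilon)} .
\]
The last step uses $4R|a|\le|a|^2/(8\varepsilon)$ and $2+\kappa^{-2}\le1/(8\varepsilon)$.

Set $\omega=\int_{|a|>\kappa}\varpi(a)e^{-|a|^2/2}\omega^{(a)}\,da$. Then
\[
[\omega]_2\le5\cdot3^de^{-\kappa^2/(8\varepsilon)}\int\varphi_\varepsilon(a)e^{3|a|^2/(8\varepsilon)}da\le5\cdot6^de^{-32d}\le2^{-35-2d}.
\]
By Fubini's theorem, $\hat\omega=\chi\Psi$. This function is real and even, so $\omega$ is real and even too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}, point 3]
With $\varepsilon$ as in the statement, put
\[
\tau=1+\varepsilon,\quad v=\frac\varepsilon\tau,\quad\varepsilon'=\frac\varepsilon{2+\varepsilon},\quad\delta_1=2^{-9-d},\quad\delta_2=2^{-29-2d}.
\]
Since $d\varepsilon\le\kappa^2/256\le1/256$, direct computation gives
\begin{equation}\label{eq:ratios}
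\varphi_{1+\varepsilon'}=\lambda_1\varphi_\tau\hat\varphi_{v/2},\qquad\varphi_1=\lambda_2\varphi_\tau\hat\varphi_v,
\end{equation}
with constants $\lambda_1,\lambda_2\in[1,2]$. For $0<s\le\varepsilon$ it also gives
\[
[\varphi_s]_2=(1-4s)^{-d/2}\Big(1+\frac{ds}{(1-4s)\kappa^2}\Big)\le2 .
\]

\emph{Step 1: the null density.} Let $\varpi=\varphi_\varepsilon-\delta_1\varphi_{\varepsilon'}$. As $\varphi_{\varepsilon'}\le3^{d/2}\varphi_\varepsilon$, we have $0\le\varpi\le\varphi_\varepsilon$. Take $R,\Psi,\chi,\omega$ from Lemma \ref{lem:cut}, and let
\[
\nu=2^{-7}\varphi_v+|\omega|/\delta_2 .
\]
Since $[\omega]_2\le\delta_2/64$, we have $[\nu]_2\le1/32$. Let $M\in[1,2]$ be the constant of Lemma \ref{lem:wave} for $\nu$ and unit variance. Define
\begin{align*}
f_0&=(\varpi\mathbf 1_{B(\kappa)})*\varphi_1+\delta_2\varphi_1(M-\hat\nu)\\
&=\varphi_\tau-\delta_1\varphi_{1+\varepsilon'}-\varphi_1\Psi+\delta_2\varphi_1(M-\hat\nu).
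\end{align*}
Let $Z_0=\int f_0$. By the first line, $q_0=f_0/Z_0$ is $1$-attainable.

\emph{Step 2: the alternative density.} Let $f_1=f_0+(1-\chi)\varphi_1\Psi$. This replaces $\Psi$ by $\hat\omega$ in the second line. By \eqref{eq:ratios}, $f_1=\varphi_\tau(1-\hat\mu)$ for the even function
\[
\mu=\delta_1\lambda_1\varphi_{v/2}-\delta_2M\lambda_2\varphi_v+\lambda_2\,\varphi_v*(\omega+\delta_2\nu).
\]
We check that $\mu\ge0$. Since $\omega+\delta_2\nu\ge2^{-7}\delta_2\varphi_v$,
\[
\mu\ge\delta_1\varphi_{v/2}+2^{-7}\delta_2\varphi_{2v}-4\delta_2\varphi_v .
\]
Now $a+b\ge a^{1/3}b^{2/3}$ for $a,b\ge0$, and $\varphi_{v/2}^{1/3}\varphi_{2v}^{2/3}=2^{-d/6}\varphi_v$. So the sum of the first two terms is at least
\[
\big(2^{-14-d/2}\delta_1\delta_2^2\big)^{1/3}\varphi_v=2^{2+d/6}\delta_2\varphi_v\ge4\delta_2\varphi_v .
\]
Thus $\mu\ge0$. We can then drop the negative term of $\mu$ to bound its norm:
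\[
[\mu]_1\le4\delta_1+8\big([\omega]_2+\delta_2[\nu]_2\big)\le4\delta_1+\delta_2\le1/64 .
\]
It follows that $Z_1=\int f_1\ge1-[\mu]_1\ge1/2$ and $[\mu/Z_1]_1\le1/32$. By Lemma \ref{lem:wave} applied to $\mu/Z_1$, the density $q_1=f_1/Z_1$ is $\tau$-attainable.

\emph{Step 3: their distance.} We have $0\le\varphi_1\Psi\le\varphi_\varepsilon*\varphi_1=\varphi_\tau$, so $0\le f_1-f_0\le(1-\chi)\varphi_\tau$. In particular $q_1\ge(Z_0/Z_1)q_0$. The total variation distance between $q_0$ and $q_1$ is therefore at most
\[
1-\frac{Z_0}{Z_1}\le2\int(1-\chi)\varphi_\tau\le2\,\PP\big(\sqrt{\tau+4}\,|G|>R\big).
\]
The choice of $\varepsilon$ gives $R=\kappa/(32\varepsilon)\ge\sqrt6\,\big(\sqrt d+\sqrt{2\log(4n/\theta)}\big)$. By \eqref{eq:gauss}, the distance is at most $\theta/(2n)$. The two mixtures for the whole sample are then within $\theta/2$ of each other, and Le Cam's argument gives $\rM\ge d\log(1+\varepsilon)$.
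\end{proof}

\end{document}
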